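# A short proof of the spectral gap bound for the 2-variance of weighted graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bolla and Tusnády proved that the 2-variance of the optimal one-dimensional representatives of a connected weighted graph is at most $\lambda_1/\lambda_2$, the ratio of the two smallest positive eigenvalues of its weighted Laplacian. A proof of a few lines is given, which applies to every vector and not only to an eigenvector. It keeps their test vector and dispenses with their two-dimensional representation, so it simplifies their method without replacing it. The constant is shown to be best possible. By means of the Borsuk–Ulam theorem, the estimate is extended to any number of clusters of the coordinates of a single vector.

## 1. Notations

Let $G=(V,W)$ be a weighted graph on $n\ge 3$ vertices, with $w_{ij}=w_{ji}\ge0$ and $w_{ii}=0$. The degrees $d_i=\sum_j w_{ij}$ are assumed to be positive and to sum to 1. Put $D=\operatorname{diag}(d_1,\dots,d_n)$ and $C=D-W$. For $f,g\in R^n$ write

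$$\langle f,g\rangle:=\sum_{i=1}^n d_if_ig_i,\qquad Q(f):=f^{\mathrm T}Cf=\sum_{i<j}w_{ij}(f_i-f_j)^2 .$$

Norms and orthogonality refer to this inner product. The *variance* of $f$ is $\sigma^2(f):=\|f-\langle f,\mathbf 1\rangle\mathbf 1\|^2$. Its *$k$-variance* is

$$S_k^2(f):=\min\{\|f-g\|^2:\ g\text{ has at most }k\text{ distinct coordinates}\}.$$

Let $0=\lambda_0\le\lambda_1\le\dots\le\lambda_{n-1}$ be the eigenvalues of the *weighted Laplacian* $C_D=D^{-1/2}CD^{-1/2}$. Choose an orthonormal basis $u_0=\mathbf 1,u_1,\dots,u_{n-1}$ with $Cu_j=\lambda_jDu_j$. These are the unit eigenvectors of $C_D$ multiplied by $D^{-1/2}$, and the coordinates of $u_1$ are the *optimal one-dimensional representatives* of the vertices. Since $Q(y)=\sum_{j\ge1}\lambda_j\langle y,u_j\rangle^2$ and $\sigma^2(y)=\sum_{j\ge1}\langle y,u_j\rangle^2$, we have Rayleigh's inequality

$$\lambda_k\,\sigma^2(y)\le Q(y)\qquad\text{whenever } y\perp u_1,\dots,u_{k-1}. \tag{1.1}$$

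No other spectral fact will be used.

In [1, Theorem 5.1] it is proved that $S_2^2(u_1)\le\lambda_1/\lambda_2$ for connected graphs with $\lambda_1<\lambda_2$. This is the gap estimate announced in the abstract of [1], in the one dimension for which it is proved there, and it is the subject of this note. The argument of [1] folds $u_1$ about a suitable point and normalizes the result. It then appends this vector to $u_1$ as a second coordinate and compares the resulting planar representation with the optimal one. The later treatment in [2] follows the same steps with a sum of folds. I know of no other proof.

## 2. The gap and the 2-variance

**Theorem 2.1.** *For every $f\in R^n$,*

$$\lambda_2\,S_2^2(f)\le Q(f).$$

*In particular, if $\lambda_2>0$, then $S_2^2(u_1)\le\lambda_1/\lambda_2$.*

**Proof.** For real $a$ consider the vector $y$ with coordinates $y_i=|f_i-a|$. The number $\langle y,u_1\rangle$ depends continuously on $a$. As $u_1\perp\mathbf 1$, it equals $\langle f,u_1\rangle$ at $a=\min_i f_i$ and $-\langle f,u_1\rangle$ at $a=\max_i f_i$. Fix an $a$ at which it vanishes.

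We have $f_i=a\pm y_i$. Replacing each $y_i$ here by the mean $\langle y,\mathbf 1\rangle$, and keeping the signs, gives a vector with at most two distinct coordinates at distance $\sigma(y)$ from $f$. By this, by (1.1), and by $|y_i-y_j|\le|f_i-f_j|$, in this order,

$$\lambda_2S_2^2(f)\le\lambda_2\sigma^2(y)\le Q(y)\le Q(f).$$

Finally, $Q(u_1)=\lambda_1$. □

The fold, its selection by continuity and its Lipschitz property are all taken from [1]. I have not found a proof resting on a different idea, and the gain lies in what is no longer needed:

- The two-dimensional representation disappears, together with the Representation Theorem (the trace minimum principle) through which it is used.
- The test vector is never normalized, so there is no separate case $\sigma(y)=0$ and no maximum of difference quotients.
- The nearest cluster centre of a vertex need not be identified.
- The hypothesis $\lambda_1<\lambda_2$ is not used, nor is the assumption that the vector to be clustered is an eigenvector.

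The following example, which is independent of the proof, shows that nothing is lost in the constant.

**Proposition 2.2.** *For every $\varepsilon>0$ there is a connected weighted graph on five vertices with $\lambda_1<\lambda_2$ and*

$$S_2^2(u_1)\ge\frac1{1+3\varepsilon}\cdot\frac{\lambda_1}{\lambda_2}.$$

**Proof.** Take the path $v_1,\dots,v_5$ with edge weights $1,\varepsilon,\varepsilon,1$, all divided by $4(1+\varepsilon)$, and put $r:=\sqrt{1+\varepsilon}$. The unit vector $(r,1,0,-1,-r)^{\mathrm T}$ is an eigenvector of $D^{-1}W$ with eigenvalue $1/r$. The path is bipartite, so the spectrum of $D^{-1}W$ is symmetric about zero and consists of $\pm1,\pm1/r,0$. Hence this vector is $u_1$ up to sign, $\lambda_1=1-1/r\le\varepsilon/2$, and $\lambda_2=1$.

A vector $g$ with at most two distinct coordinates agrees on two of the vertices $v_2,v_3,v_4$, say on $v_i$ and $v_j$. The coordinates of $u_1$ at these vertices differ by at least 1, so $\|u_1-g\|^2\ge(1/d_i+1/d_j)^{-1}$. Here $d_2=d_4=1/4$ and $d_3=\varepsilon/(2+2\varepsilon)$. If $v_3$ is in the pair, this bound equals $\varepsilon/(2+6\varepsilon)$. Otherwise the coordinates differ by 2, and the bound improves to $1/2$. In both cases

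$$\|u_1-g\|^2\ge\frac{\varepsilon}{2+6\varepsilon}\ge\frac{\lambda_1}{1+3\varepsilon}.\qquad\square$$

## 3. More than two clusters

The proof of Theorem 2.1 carries over to several folds, once the intermediate value theorem is replaced by the Borsuk–Ulam theorem [3]: *a continuous odd map from the unit sphere of $R^k$ to $R^{k-1}$ has a zero.* The parametrization of the folds by the sphere is borrowed from Pinkus's proof [6] of the Hobby–Rice theorem [4].

**Theorem 3.1.** *For every $f\in R^n$ and $2\le k\le n-1$,*

$$\lambda_k\,S_k^2(f)\le Q(f).$$

**Proof.** Let $m:=\min_i f_i$ and $M:=\max_i f_i$. Given $z\in R^k$ with $\sum_p z_p^2=1$, cut $[m,M]$ into consecutive closed intervals $I_1,\dots,I_k$ of lengths $(M-m)z_p^2$. Put

$$\varphi_z(x):=\sum_{p=1}^k\operatorname{sgn}(z_p)\cdot\operatorname{length}(I_p\cap[m,x]),\qquad y_i:=\varphi_z(f_i).$$

The vector $y$ is an odd function of $z$. It is also continuous, since the $p$th length is continuous in $z$ and tends to 0 with $z_p$. The Borsuk–Ulam theorem therefore gives a $z$ for which $y\perp u_1,\dots,u_{k-1}$.

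The function $\varphi_z$ is 1-Lipschitz, so $Q(y)\le Q(f)$. On $I_p$ it satisfies $x=a_p+s_p\varphi_z(x)$ with constants $a_p\in R$ and $s_p\in\{1,-1\}$. Assign to each $i$ an index $p$ with $f_i\in I_p$, and put $g_i:=a_p+s_p\langle y,\mathbf 1\rangle$. Then $g$ has at most $k$ distinct coordinates and $\|f-g\|=\sigma(y)$. By (1.1),

$$\lambda_kS_k^2(f)\le\lambda_k\sigma^2(y)\le Q(y)\le Q(f).\qquad\square$$

The closest earlier estimate known to me is [5, Lemma 3.1]. In the present numbering of the eigenvalues, it approximates a nonnegative vector $f$ by a vector with at most $2k+3$ values, with squared error at most $4Q(f)/\lambda_k$. Theorem 3.1 needs only $k$ values and has the constant 1.

**Corollary 3.2.** *If $G$ is connected and $1\le j\le k\le n-2$, then $S_{k+1}^2(u_j)\le\lambda_j/\lambda_{k+1}$.*

**Proof.** Apply Theorem 3.1 to $f=u_j$ with $k+1$ in place of $k$. □

Thus a gap after $\lambda_k$ makes each coordinate of the optimal $k$-dimensional representation close to a vector with $k+1$ values. The partitions obtained may differ from one coordinate to another. Conjecture 5.2 of [1] asks for one partition into $k+1$ parts that serves all the coordinates, and for $k\ge2$ it is not proved here.
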